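# A Short Proof of the Resilience of Distributed $H_\infty$ Observers to Biasing Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed observer with attack-compensating feedback proposed by Ugrinovskii (arXiv:1906.07023). The main theorem of that paper assumes strict matrix inequalities for the network and bounded, uniformly positive definite solutions of two Riccati equations at each node. It concludes that the estimates converge and obey an $H_\infty$ bound under finite-energy disturbances and admissible biasing attacks. We give a short, self-contained proof. One square is completed on each link and one at each node, and every claim then follows from a single scalar differential inequality. The original constants are retained. Two misprints in the statement are corrected, and an example shows that the theorem fails without either correction.

## I. Introduction

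Observers that share their estimates also share their errors, so a bias injected at one node can corrupt an entire network. Bias injection is among the attack models of Teixeira et al. [2]. Deghat, Ugrinovskii, Shames and Langbort [3] showed how to detect it in time-invariant observer networks using coupled linear matrix inequalities. Ugrinovskii [5] treated time-varying plants using the decentralized Riccati design of Zamani and Ugrinovskii [4]. In [1], and in its preliminary version [6], he fed the detector outputs back to cancel the attack. Theorem 3 of [1] states that the resulting network estimates the plant correctly even if every observer and every detector is attacked.

The proof in [1] has several stages. A lemma on interconnected $H_\infty$ filters is applied to the detectors, after the network matrices are extended to a larger state space. A second application treats the observers. An estimate of the state transition matrix gives exponential stability of the cascade, and the two intermediate theorems are then combined. The lemma carries the difficulty, and its proof is omitted with a reference to [4]. The arXiv versions of [4] and [5] omit the corresponding proofs as well. The full proofs in [3] concern a different design. We know of no other proof of the theorem.

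In this paper we separate the network from the dynamics. The network enters through an algebraic inequality that involves no differential equation. The dynamics enter through an inequality for one node that involves no graph. Together they give
$$\dot{\mathcal V}+\lambda\mathcal V+e'Pe\le h,$$
where $\mathcal V$ is a positive quadratic form in all the errors, $\lambda>0$, and $h$ is integrable. The main features of the argument are these:

(a) Exponential stability, convergence under attack, the performance bound and attack tracking all come from this one inequality.

(b) It needs no result from $H_\infty$ filtering theory, no intermediate stability theorem and no transition matrix. The only result quoted beyond elementary analysis is the Paley–Wiener theorem, which enters because the attack class is defined in the frequency domain.

(c) It covers time-varying plants, directed graphs, noisy channels and attacks on both layers. The two corrections to the printed statement are given in Remark 1. Both are dictated by the equations of [1] itself.

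The tools are classical. Completing a square against an inverse Riccati solution is standard in $H_\infty$ filtering [7], and the storage function of a single layer is named in [1, Remark 4]. Adding weighted storage functions is standard for interconnected systems [8], [9]. Lemma 1 below is the argument of [3, Sec. 3.1], and the elementary bound on the attack tracking error is taken from [1]. Our contribution is the arrangement that makes these steps a short and complete proof.

Section II describes the network and the design conditions. The theorem is proved in Section III. Section IV contains the example, and Section V concludes.

*Notation:* A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_X^2=x'Xx$. We write $L_2$ for $L_2[0,\infty)$ and $f(s)$ for the Laplace transform of $f(t)$. The Hardy spaces of the right half-plane are $\mathcal H_2$ and $\mathcal H_\infty$. By the Paley–Wiener theorem [10, Ch. 19], $\mathcal H_2$ consists exactly of the Laplace transforms of $L_2$ signals. Dropping node or link indices stacks a signal, so that $\|e\|^2=\sum_i\|e_i\|^2$. Differential relations hold almost everywhere.

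## II. Biasing attacks and the controlled observer network

### A. The sensor network and the attack model

The plant and the measurement at node $i=1,\dots,N$ are
$$\dot x=Ax+Bw,\quad x(0)=x_0,\qquad y_i=C_ix+D_iv_i. \tag{1}$$
The matrices $A,B,C_i,D_i$ and $(D_iD_i')^{-1}$ are bounded measurable functions of time. Node $i$ keeps an estimate $\hat x_i$ of $x$, and an estimate $\hat e_i$ of its own error $e_i=x-\hat x_i$. From each neighbor $j\in\mathbf V_i\subseteq\{1,\dots,N\}\setminus\{i\}$ it receives
$$c_{ij}=W_{ij}\hat x_j+H_{ij}v_{ij},\qquad \eta_{ij}=W_{ij}\hat e_j+H_{c,ij}v_{c,ij}, \tag{2}$$
with constant coefficients. The disturbances $w,v_i,v_{ij},v_{c,ij}$ belong to $L_2$.

To shorten the formulas, we regard each sensor as a link from a node $0$ that knows the state exactly. Put
$$\hat x_0=x,\quad e_0=\hat e_0=0,\quad W_{i0}=C_i,\quad H_{i0}=D_i,\quad v_{i0}=v_i,\quad H_{c,i0}=0,\quad v_{c,i0}=0 .$$
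Then (2) gives $c_{i0}=y_i$ and $\eta_{i0}=0$. Throughout, $\sum_i$ runs over $1,\dots,N$ and $\sum_j$ runs over $\mathbf V_i\cup\{0\}$. The stacked signal $v$ includes the sensor disturbances.

The adversary injects a signal $f_i$ at node $i$. At a healthy node, $f_i=0$.

**Definition 1** ([1], [3]). The class $\mathcal F_a$ consists of the causal signals $f=f^b+f^m$ with $sf^b(s)\in\mathcal H_\infty$ and $f^m\in L_2$.

In [1] the condition on $f^b$ is written as a bound on the imaginary axis. We read it in the usual Hardy space sense, since a formal bound on the axis alone would admit $f^b(t)=\exp t$.

The designer chooses $G_i(s)=g_i(s)I$, where $g_i$ is real, rational and proper, and $1/(s+g_i(s))$ is stable. These are the requirements listed in [1, Lemma 1]. Let $(\Omega_i,\Gamma_i,\Upsilon_i)$ be a minimal realization of $-G_i(s)/s$. As in [1, (13)], associate with $f_i$ the signals $\epsilon_i$ and $\nu_i$ defined by
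$$\dot\epsilon_i=\Omega_i\epsilon_i+\Gamma_i\nu_i,\qquad \nu_i=\Upsilon_i\epsilon_i-f_i,\qquad \epsilon_i(0)=0. \tag{3}$$
Both are zero when $f_i=0$.

**Lemma 1** ([3]). *If $f_i\in\mathcal F_a$, then $\nu_i\in L_2$.*

*Proof:* For large $\operatorname{Re}s$, equation (3) gives $\nu_i(s)=-g_i(s)\nu_i(s)/s-f_i(s)$. Hence
$$-\nu_i(s)=\frac{1}{s+g_i(s)}\cdot sf_i^b(s)+\frac{s}{s+g_i(s)}\cdot f_i^m(s).$$
The first fraction is stable and strictly proper, and the second is stable and proper. Each summand is therefore the product of an $\mathcal H_2$ function and an $\mathcal H_\infty$ function, so $\nu_i(s)\in\mathcal H_2$. $\square$

### B. Controlled observers and attack detectors

Node $i$ opposes the attack with a control $u_i$, which leaves the residual $\varphi_i=f_i-u_i$. The innovations and their predicted values are
$$\zeta_{ij}=c_{ij}-W_{ij}\hat x_i,\qquad \hat\zeta_{ij}=W_{ij}\hat e_i-\eta_{ij}.$$
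The observer [1, (8)] is
$$\dot{\hat x}_i=A\hat x_i+\sum_jK_{ij}\zeta_{ij}+F_i\varphi_i,\qquad \hat x_i(0)=\xi_i. \tag{4}$$
The detector [1, (17)–(19)] starts from the zero state and obeys
$$
\begin{aligned}
\dot{\hat e}_i&=A\hat e_i-\sum_jK_{ij}\hat\zeta_{ij}+\sum_j\bar K_{ij}(\zeta_{ij}-\hat\zeta_{ij})+\bar F_i\varphi_i,\\
\dot{\hat\epsilon}_i&=\Omega_i\hat\epsilon_i+\sum_j\check K_{ij}(\zeta_{ij}-\hat\zeta_{ij})+\check F_i\varphi_i,\qquad u_i=\Upsilon_i\hat\epsilon_i .
\end{aligned}\tag{5}
$$
The given matrices $F_i,\bar F_i,\check F_i$ describe how the attack enters. The gains $K_{i0},\bar K_{i0},\check K_{i0}$ are called $L_i^r,\bar L_i^r,\check L_i^r$ in [1]. We also write
$$\hat F_i=F_i+\bar F_i,\qquad \hat H_{ij}=[H_{ij}\ \ H_{c,ij}],\qquad \hat v_{ij}=[v_{ij}'\ \ v_{c,ij}']' .$$

### C. The design conditions

Fix $\gamma,\bar\gamma>0$, a matrix $P=P'\ge0$, and constant symmetric positive definite weights $R_i,\bar R_i,\check R_i,X_i,\bar X_i,X_{i,0}$ and $Z_{ij},\bar Z_{ij}$ for $j\in\mathbf V_i$. The weights $\check R_i$ and $X_{i,0}$ have the dimension of $\epsilon_i$. Put $Z_{i0}=\bar Z_{i0}=0$ and
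$$U_{ij}=\hat H_{ij}\hat H_{ij}'+Z_{ij},\quad S_i=\sum_jW_{ij}'U_{ij}^{-1}W_{ij},\quad \Delta_i=\sum_jW_{ij}'U_{ij}^{-1}Z_{ij}U_{ij}^{-1}W_{ij}. \tag{6}$$
Let $R,\bar R,\Delta$ be block diagonal with blocks $R_i,\bar R_i,\Delta_i$. Let $\Phi=[\Phi_{ij}]_{i,j=1}^N$ have blocks $\Phi_{ii}=\Delta_i$ and $\Phi_{ij}=-W_{ij}'U_{ij}^{-1}W_{ij}$ for $j\in\mathbf V_i$, with all other blocks zero. Define the constant matrix
$$\Lambda=\Phi+\Phi'-\Delta. \tag{7}$$
The same formulas with $(H_{ij},\bar Z_{ij})$ in place of $(\hat H_{ij},Z_{ij})$ define $\bar U_{ij}$, $\bar S_i$ and $\bar\Lambda$. Finally, let
$$
\begin{gathered}
\mathbf A_i=\begin{bmatrix}A&-\hat F_i\Upsilon_i\\0&\Omega_i-\check F_i\Upsilon_i\end{bmatrix},\qquad
\mathbf B_i=\begin{bmatrix}B&\hat F_i\\0&\Gamma_i+\check F_i\end{bmatrix},\qquad \bar B_i=[B\ \ -F_i],\\
\mathbf Q_i=\operatorname{diag}[S_i-\gamma^{-2}R_i,\ -\gamma^{-2}\check R_i],\qquad \bar Q_i=\bar S_i-\bar\gamma^{-2}\bar R_i .
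\end{gathered}\tag{8}
$$

The hypotheses of [1, Theorem 3] then take the following form.

**(C1)** The weights satisfy
$$R+\gamma^2\Lambda>0,\qquad \check R_i>\Upsilon_i'\Upsilon_i,\qquad \bar R+\bar\gamma^2\bar\Lambda>P. \tag{9}$$

**(C2)** The Riccati equations
$$
\begin{aligned}
\dot{\mathbf Y}_i&=\mathbf A_i\mathbf Y_i+\mathbf Y_i\mathbf A_i'+\mathbf B_i\mathbf B_i'-\mathbf Y_i\mathbf Q_i\mathbf Y_i,&\mathbf Y_i(0)&=\operatorname{diag}[X_i,X_{i,0}]^{-1},\\
\dot{\bar Y}_i&=A\bar Y_i+\bar Y_iA'+\bar B_i\bar B_i'-\bar Y_i\bar Q_i\bar Y_i,&\bar Y_i(0)&=\bar X_i^{-1}
\end{aligned}\tag{10}
$$
have symmetric positive definite bounded solutions on $[0,\infty)$. As in [1, Lemma 2], this means that the solutions lie between $\alpha_1I$ and $\alpha_2I$ for some constants $\alpha_1,\alpha_2>0$.

For $j\in\mathbf V_i\cup\{0\}$, the gains are determined by
$$K_{ij}=\bar Y_iW_{ij}'\bar U_{ij}^{-1},\qquad
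\begin{bmatrix}K_{ij}+\bar K_{ij}\\ \check K_{ij}\end{bmatrix}=\mathbf Y_i\begin{bmatrix}W_{ij}'U_{ij}^{-1}\\0\end{bmatrix}. \tag{11}$$

## III. Analysis of the resilient distributed observer

### A. Error equations

Let $z_i=e_i-\hat e_i$, $\delta_i=\epsilon_i-\hat\epsilon_i$ and $\mu_i=[z_i'\ \ \delta_i']'$, with $z_0=0$. By (2) and (3),
$$\zeta_{ij}=W_{ij}(e_i-e_j)+H_{ij}v_{ij},\quad \zeta_{ij}-\hat\zeta_{ij}=W_{ij}(z_i-z_j)+\hat H_{ij}\hat v_{ij},\quad \varphi_i=\Upsilon_i\delta_i-\nu_i. \tag{12}$$
Subtracting (4) from (1), and then (5) from the result and from (3), gives
$$
\begin{aligned}
\dot e_i&=Ae_i+Bw-F_i\varphi_i-\sum_jK_{ij}\zeta_{ij},\\
\dot z_i&=Az_i+Bw-\hat F_i\varphi_i-\sum_j(K_{ij}+\bar K_{ij})(\zeta_{ij}-\hat\zeta_{ij}),\\
\dot\delta_i&=\Omega_i\delta_i+\Gamma_i\nu_i-\check F_i\varphi_i-\sum_j\check K_{ij}(\zeta_{ij}-\hat\zeta_{ij}).
\end{aligned}\tag{13}
$$
With the gains (11), the links act on node $i$ only through the two vectors
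$$\rho_i=\sum_jW_{ij}'U_{ij}^{-1}(\zeta_{ij}-\hat\zeta_{ij}),\qquad \bar\rho_i=\sum_jW_{ij}'\bar U_{ij}^{-1}\zeta_{ij}. \tag{14}$$
Substituting $\varphi_i=\Upsilon_i\delta_i-\nu_i$ in the last two lines of (13), we obtain
$$\dot\mu_i=\mathbf A_i\mu_i+\mathbf B_i\begin{bmatrix}w\\ \nu_i\end{bmatrix}-\mathbf Y_i\begin{bmatrix}\rho_i\\0\end{bmatrix},\qquad
\dot e_i=Ae_i+\bar B_i\begin{bmatrix}w\\ \varphi_i\end{bmatrix}-\bar Y_i\bar\rho_i. \tag{15}$$

### B. One square for each link and one for each node

**Lemma 2.** *The vectors (14) satisfy*
$$
\begin{aligned}
\sum_i(z_i'S_iz_i-2z_i'\rho_i)&\le\|v\|^2+\|v_c\|^2-z'\Lambda z,\\
\sum_i(e_i'\bar S_ie_i-2e_i'\bar\rho_i)&\le\|v\|^2-e'\bar\Lambda e .
\end{aligned}
$$

*Proof:* Fix a link, drop its subscript $ij$, and put $p=U^{-1}Wz_i$. By (12) and $U=\hat H\hat H'+Z$, its contribution to the first sum is
$$p'Up-2p'(Up-Wz_j+\hat H\hat v)=\|\hat v\|^2-\|\hat v+\hat H'p\|^2-(p'Zp-2p'Wz_j). \tag{16}$$
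The last bracket is zero for $j=0$. Summed over the other links, it equals $z'\Delta z-2z'(\Delta-\Phi)z=z'\Lambda z$. Discarding the negative squares gives the first inequality. The second is the same computation with $(e,H,v,\bar Z)$ in place of $(z,\hat H,\hat v,Z)$. $\square$

**Lemma 3.** *Suppose that $Y(t)=Y(t)'>0$ and $q(t)$ satisfy*
$$\dot Y=\mathcal AY+Y\mathcal A'+\mathcal B\mathcal B'-YQY,\qquad \dot q=\mathcal Aq+\mathcal B\omega-Yr .$$
*Then $\frac{d}{dt}(q'Y^{-1}q)\le\|\omega\|^2+q'Qq-2q'r$.*

*Proof:* With $p=Y^{-1}q$, the derivative is $2p'\dot q-p'\dot Yp$. The terms containing $\mathcal A$ cancel, leaving
$$\|\omega\|^2-\|\omega-\mathcal B'p\|^2+q'Qq-2q'r. \qquad\square$$

### C. The complete network

The disturbances and the attacks enter the result through the function
$$h=\bar\gamma^2\Big[(1+2\gamma^2)\big(N\|w\|^2+\|v\|^2\big)+2(1+\gamma^2)\|\nu\|^2+2\gamma^2\|v_c\|^2\Big]. \tag{17}$$

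**Theorem 1** (Theorem 3 of [1], with the corrections in Remark 1). *Suppose that (C1) and (C2) hold and that the gains are given by (11). Let the disturbances belong to $L_2$. Let each $f_i$ belong to $\mathcal F_a$ or, more generally, be such that $\nu_i\in L_2$. Then the network (4), (5) has the following properties for all $x_0$ and $\xi_i$.*

*(i) If all disturbances and attack inputs are zero, then every $e_i(t)$ and $u_i(t)$ tends to zero exponentially.*

*(ii) In general, every $e_i(t)$ tends to zero as $t\to\infty$, and*
$$\int_0^\infty e'Pe\,dt\le\bar\gamma^2\sum_i\|x_0-\xi_i\|^2_{\bar X_i+2\gamma^2X_i}+\int_0^\infty h\,dt<\infty. \tag{18}$$

*(iii) At every node, $f_i-u_i\in L_2$. At every node with $f_i=0$, the control $u_i(t)$ tends to zero.*

*Proof:* By Lemma 1, $h$ is integrable. Put
$$V=\sum_i\mu_i'\mathbf Y_i^{-1}\mu_i,\qquad \bar V=\sum_ie_i'\bar Y_i^{-1}e_i,\qquad \mathcal V=\bar\gamma^2(\bar V+2\gamma^2V).$$
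By (C2), $\mathcal V$ lies between two constant positive multiples of $\|e\|^2+\|z\|^2+\|\delta\|^2$. Since $e_i(0)=z_i(0)=x_0-\xi_i$ and $\delta_i(0)=0$, the first term on the right of (18) is $\mathcal V(0)$.

Apply Lemma 3 to each equation in (15), sum over $i$, and use Lemma 2. This gives
$$
\begin{aligned}
\dot V&\le N\|w\|^2+\|v\|^2+\|v_c\|^2+\|\nu\|^2-z'(\Lambda+\gamma^{-2}R)z-\gamma^{-2}\sum_i\delta_i'\check R_i\delta_i,\\
\dot{\bar V}&\le N\|w\|^2+\|v\|^2+\|\varphi\|^2-e'(\bar\Lambda+\bar\gamma^{-2}\bar R)e .
\end{aligned}
$$
By (12), $\|\varphi_i\|^2\le2\|\Upsilon_i\delta_i\|^2+2\|\nu_i\|^2$. Therefore
$$
\begin{aligned}
\dot{\mathcal V}+e'Pe\le h&-e'(\bar R+\bar\gamma^2\bar\Lambda-P)e-2\bar\gamma^2z'(R+\gamma^2\Lambda)z\\
&-2\bar\gamma^2\sum_i\delta_i'(\check R_i-\Upsilon_i'\Upsilon_i)\delta_i .
\end{aligned}
$$
The three subtracted forms have constant coefficients, and (C1) says precisely that they are positive definite. Their sum is thus at least $\lambda\mathcal V$ for some constant $\lambda>0$, and so
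$$\dot{\mathcal V}+\lambda\mathcal V+e'Pe\le h. \tag{19}$$

Integrate (19) over $[0,T]$, discard $\mathcal V(T)\ge0$, and let $T\to\infty$. This gives (18) and also $\int_0^\infty\mathcal V\,dt<\infty$. Hence $\delta_i\in L_2$, and $f_i-u_i=\Upsilon_i\delta_i-\nu_i\in L_2$.

Since $P\ge0$, inequality (19) also gives
$$\mathcal V(t)\le\exp(-\lambda t)\,\mathcal V(0)+\int_0^t\exp\big(-\lambda(t-\tau)\big)h(\tau)\,d\tau. \tag{20}$$
The right side tends to zero by dominated convergence, and it does so exponentially when $h=0$. The same is then true of every $e_i$ and $\delta_i$. At a node with $f_i=0$ we have $\nu_i=0$ and $u_i=-\Upsilon_i\delta_i$. In particular $h=0$ in case (i), and all remaining claims follow. $\square$

**Remark 1.** The statement differs from the one printed in [1] in two places.

1. In [1], the second block column of $\mathbf A_i$ is printed with entries $-F_i\Upsilon_i$ and $\Omega_i$. This agrees with (8) when $\bar F_i=0$ and $\check F_i=0$. In general, the error equations [1, (20)] require (8).
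2. The final bound printed in [1] is (18) without the term in $v_c$. That disturbance is present in the estimate [1, (22)] from which the bound is derived. When $v_c=0$, the two bounds coincide.

**Remark 2.** The node estimates in [5, Remark 1] and [1, Remark 4] treat a neighbor's error as an extra disturbance. In (16), this would amount to using $2p'Wz_j-p'Zp\le\|Wz_j\|^2_{Z^{-1}}$. We skip that step, because the unestimated terms already add up to $-z'\Lambda z$. The step also loses information. For the network of Section IV with $R_1=R_2$, summing such estimates requires $R_i>\gamma^2$, whereas (9) requires only $R_i>3\gamma^2/4$.

## IV. Illustrative example

This example plays no part in the proof. It shows that (C1) and (C2) can be met, and that neither correction in Remark 1 can be left out.

Take a scalar plant and two nodes, each the neighbor of the other. Let $A=0$, $B=D_i=F_i=1$, $C_i=2$ and $\check F_i=0$. On both links let $W_{ij}=H_{c,ij}=Z_{ij}=\bar Z_{ij}=1$ and $H_{ij}=0$. Choose $G_i=1$, with $(\Omega_i,\Gamma_i,\Upsilon_i)=(0,-1,1)$. Then
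$$S_i=\tfrac92,\qquad \bar S_i=5,\qquad \Lambda=\begin{bmatrix}1/4&-1\\-1&1/4\end{bmatrix},\qquad \bar\Lambda=\begin{bmatrix}1&-2\\-2&1\end{bmatrix}.$$
Set $\gamma=5$, $R_i=7\gamma^2/2$, $\check R_i=2$, $\bar\gamma=1$, $\bar R_i=3$, $P=I$ and $X_i=X_{i,0}=\bar X_i=1$. Condition (C1) holds, $\bar Y_i\equiv1$, and $\mathbf Q_i=\operatorname{diag}[1,-2/25]$.

We consider $\bar F_i=0$ and $\bar F_i=-1$. In both cases we use the matrix $\mathbf A_i$ printed in [1], which agrees with (8) in the first case. Let $\mathcal R(Y)$ denote the right side of the first Riccati equation (10), and take
$$\mathbf A_i=\begin{bmatrix}0&-1\\0&0\end{bmatrix},\qquad \mathbf B_i=\begin{bmatrix}1&1+\bar F_i\\0&-1\end{bmatrix},\qquad Y_+=\begin{bmatrix}3&-2\\-2&5\end{bmatrix}>I.$$
In the two cases, $\mathcal R(Y_+)$ equals respectively
$$\begin{bmatrix}-2.68&-0.8\\-0.8&-1\end{bmatrix}<0\qquad\text{and}\qquad\begin{bmatrix}-3.68&0.2\\0.2&-1\end{bmatrix}<0 .$$
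Also $\mathcal R(\alpha I)>0$ for small $\alpha\in(0,1)$, because $\mathbf B_i$ is invertible.

It follows that the solution starting at $I$ stays strictly between $\alpha I$ and $Y_+$. Indeed, at a first contact with $Y_+$ there would be a vector $a\ne0$ with $\mathbf Y_ia=Y_+a$ and $a'\dot{\mathbf Y}_ia\ge0$. But $a'\mathcal R(Y)a$ depends on $Y$ only through $Ya$, so $a'\dot{\mathbf Y}_ia=a'\mathcal R(Y_+)a<0$. Contact with $\alpha I$ is excluded in the same way. The printed hypotheses therefore hold in both cases. Now let $\xi_1=\xi_2=x_0$.

*Noise between the detectors.* Take $\bar F_i=0$. Let $v_{c,12}$ be the indicator of $[0,1]$, and let all other inputs be zero. As $t\downarrow0$, the off-diagonal entry of $\mathbf Y_1$ is $-2t+o(t)$ and $\rho_1\to1/2$. By (15), $\dot u_1=-\dot\delta_1=-t+o(t)$, so $u_1\not\equiv0$. The first line of (13) then excludes $e\equiv0$. Hence $\int_0^\infty e'Pe\,dt>0$, while the bound without $v_c$ equals zero.

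*An attack on the detector.* Take $\bar F_i=-1$, so that $\hat F_i=0$. Let all disturbances be zero, and let $f_1\equiv1$ and $f_2=0$. Equations (13) hold for any gains, and their second line gives $z\equiv0$. Thus $\zeta_{ij}=\hat\zeta_{ij}$, and (5) gives $u\equiv0$. Although $f_1\in\mathcal F_a$, we have $f_1-u_1\notin L_2$. Claim (iii) therefore fails with the printed $\mathbf A_i$.

## V. Conclusion

Once its two misprints are corrected, the resilience theorem of [1] follows from two completions of a square and one scalar differential inequality. The Riccati equations account for the nodes, and identity (16) accounts for the links. The three conditions (9) express the positivity of the three quadratic forms that remain. The argument also yields the pointwise estimate (20) for the observer and detector errors during an attack.

## References

[1] V. Ugrinovskii, "Distributed $H_\infty$ estimation resilient to biasing attacks," arXiv:1906.07023, 2019. Statement and equation numbers refer to this version.

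[2] A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, "A secure control framework for resource-limited adversaries," *Automatica*, vol. 51, pp. 135–148, 2015.

[3] M. Deghat, V. Ugrinovskii, I. Shames, and C. Langbort, "Detection and mitigation of biasing attacks on distributed estimation networks," *Automatica*, 2019; arXiv:1810.04301.

[4] M. Zamani and V. Ugrinovskii, "Minimum-energy distributed filtering," in *Proc. 53rd IEEE Conference on Decision and Control*, 2014; arXiv:1409.5292.

[5] V. Ugrinovskii, "Robust detection of biasing attacks on misappropriated distributed observers via decentralized $H_\infty$ synthesis," arXiv:1709.07544, 2017.

[6] V. Ugrinovskii, "Resilient distributed $H_\infty$ estimation via dynamic rejection of biasing attacks," in *Proc. American Control Conference*, 2018; arXiv:1802.09168.

[7] K. M. Nagpal and P. P. Khargonekar, "Filtering and smoothing in an $H^\infty$ setting," *IEEE Trans. Automat. Contr.*, vol. 36, pp. 152–166, 1991.

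[8] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, pp. 321–351, 1972.

[9] E. D. Sontag and A. Teel, "Changing supply functions in input/state stable systems," *IEEE Trans. Automat. Contr.*, vol. 40, pp. 1476–1478, 1995.

[10] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.
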